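\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\Mc}{\mathscr{M}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{On the Quasistationary Distribution and the First Exit Time of a Stochastically Monotone Markov Process as Functions of the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Qb_A$ be the quasistationary distribution of a nonnegative Markov process stopped above $A$, and let $T_A^{\Qb_A}$ be the exit time when the process starts from $\Qb_A$. Under four monotonicity conditions, Pollak and Tartakovsky stated that $\Eb T_A^{\Qb_A}$ is nondecreasing in $A$ and that $\Qb_{yA}(yx)\ge\Qb_A(x)$ for $y\ge1$. We prove the first statement for irreducible processes whose transition function is only stochastically monotone and left-continuous. At thresholds where the survival rate exceeds a baseline value, we also show that $\Qb_A$ exists, that it is stochastically nondecreasing in $A$, and that $\Eb T_A^{\Qb_A}$ increases strictly whenever $\Qb_A$ changes. The second statement is false as it stands. For recursions $M_{n+1}=\varphi(M_n)\Lambda_{n+1}$, with $\varphi(t)$ and $t/\varphi(t)$ nondecreasing and the latter vanishing at $0$, we show that a stronger form of it holds for all continuous $\log\Lambda_1$ with log-concave distribution function if and only if $\log\varphi(e^x)$ is convex.
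\end{abstract}

\section{Introduction}

A monitoring statistic that has stayed below a threshold $A$ for a long time is described by its quasistationary distribution $\Qb_A$. The changepoint detection procedure of Pollak (1985) starts the statistic from this distribution. To calibrate the procedure one must solve for $A$ in terms of the mean time to false alarm $\Eb T_A^{\Qb_A}$, and changing $A$ moves both the boundary and the initial law.

Pollak and Siegmund (1986) studied the limit of $\Qb_A$ as $A\to\infty$ for stochastically monotone processes. Pollak and Tartakovsky (2010), henceforth PT, assumed that $\Qb_A$ exists and imposed four monotonicity conditions on the transition function. Their theorem states that
\begin{equation}\label{PT}
\Qb_{yA}(yx)\ge\Qb_A(x),\qquad y\ge1,
\end{equation}
and, as a consequence, that $\Eb T_A^{\Qb_A}$ is nondecreasing. The journal version (Pollak and Tartakovsky, 2011) also gives sufficient conditions for $\Qb_A(x)$ to be nonincreasing in $A$. We have seen only the abstract of that version, so our references to conditions and proofs are to the preprint.

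Existence of quasistationary limits has since been obtained under minorization conditions (Champagnat and Villemonais, 2023) and, on countable spaces, under monotonicity of conditioned transition probabilities (Ferrari and Rolla, 2015). For autoregressions with a density, see Hinrichs et al.\ (2020) and Aurzada et al.\ (2021). Vysotsky and Wachtel (2023) treated autoregressions with $\pm1$ innovations and coefficient at most $2/3$ by reversing time. Their series for the limit is the closest precedent we know for formula \eqref{rep} below.

This note keeps only the first of the four conditions of PT, stochastic monotonicity, together with left-continuity and a weak form of irreducibility. Theorem~1 recovers the monotonicity of $\Eb T_A^{\Qb_A}$ and adds a sharp modulus of continuity. At thresholds that we call regular, it also gives existence of $\Qb_A$, a quantitative stochastic ordering, and a necessary and sufficient condition for strict increase. The method is a renewal equation for the dual process of Siegmund (1976). Theorem~2 shows that the conditions of PT do not imply \eqref{PT}, and gives an exact condition for a stronger inequality within a class of recursions containing their three examples.

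\section{Results and Examples}

Let $\{M_n\}_{n\ge0}$ be a time-homogeneous Markov process on $\Mc=[0,\infty)$ or $(0,\infty)$, with $\rho(s,x)=\Pb(M_{n+1}\le x\mid M_n=s)$. The symbol $\Pb$ refers to a fixed initial law, and $\Pb_s$ to $M_0=s$. Put $T_A=\min\{n\ge0: M_n>A\}$. Fix $A_0\ge0$ and assume:
\begin{description}
\item[(H1)] $\rho(s,x)$ is nonincreasing and left-continuous in $s$.
\item[(H2)] For all $c>A_0$ and $s\in\Mc$ there is $m\ge1$ with $\Pb_s(M_m\le c)>0$.
\end{description}

A \emph{level} is a number $A>A_0$ with $\Pb(M_0\le A)>0$. We say that $\Qb_A$ \emph{exists} if
\[
\Qb_A(x)=\lim_{n\to\infty}\Pb(M_n\le x\mid T_A>n)
\]
exists for every $x$ and is the distribution function of a law on $\Mc$. Then $T_A^{\Qb_A}$ denotes $T_A$ for $M_0\sim\Qb_A$. Define the survival rate and its baseline by
\[
\lambda_A=\limsup_{n\to\infty}\Pb(T_A>n)^{1/n},\qquad
\lambda_*=\inf_{c>A_0}\limsup_{n\to\infty}\{\Pb(T_c>n)+\Pb_c(T_c>n)\}^{1/n}.
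\]
If $\rho(A,A)$ were $0$, the process started at $A$ would stay above $A$ from time $1$ on, contrary to (H2). Hence $\lambda_A\ge\rho(A,A)>0$. By (H1), $\Pb(T_A>n)\ge\Pb(M_0\le A)\Pb_A(T_A>n)$, so $\lambda_A\ge\lambda_*$. Call a level \emph{regular} if $\lambda_A>\lambda_*$. Since $\lambda_A$ is nondecreasing, the regular levels form a half-line, possibly empty, below which $\lambda_A$ is constant.

The \emph{Siegmund dual} is the Markov process $\{Y_n\}$ on $\Mc\cup\{\pm\infty\}$, with $\pm\infty$ absorbing, for which
\[
\Pb^x(Y_1\ge s)=\rho(s,x),\qquad s,x\in\Mc .
\]
The superscript means $Y_0=x$. Let $\sigma_A=\min\{n\ge1:Y_n\ge A\}$.

\begin{theorem}
Assume {\rm(H1)} and {\rm(H2)}, and let $A<B$ be levels.

{\rm(i)} If $\Qb_A$ exists, then $\Pb(T_A^{\Qb_A}>n)=\lambda_A^n$. If $\Qb_B$ exists too, then, with $1/\infty=0$,
\begin{equation}\label{lip}
0\le\frac1{\Eb T_A^{\Qb_A}}-\frac1{\Eb T_B^{\Qb_B}}\le\sup_{s}\{\rho(s,B)-\rho(s,A)\}.
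\end{equation}

{\rm(ii)} If $A$ is regular, then $\Qb_A$ exists, the convergence is geometrically fast uniformly in $x$, and
\begin{equation}\label{rep}
\Qb_A(x)=\Eb^x\big[\lambda_A^{-\sigma_A};\,\sigma_A<\infty\big],\qquad x\le A .
\end{equation}

{\rm(iii)} Let $\Qb_A$ and $\Qb_B$ exist. Suppose that $B$ is regular, or that $\Qb_A$ is also the limit at level $A$ when $M_0\sim\Qb_B$. Then
\begin{equation}\label{ord}
\Qb_B(x)\le\frac{\lambda_A}{\lambda_B}\,\Qb_A(x)\le \Qb_A(x),\qquad x\le A .
\end{equation}

{\rm(iv)} Let $\Qb_A$ exist and let $B$ be regular. If $\Qb_B(A)<1$, then $\Eb T_A^{\Qb_A}<\Eb T_B^{\Qb_B}$. If $\Qb_B(A)=1$, then the two means are equal and $\Qb_A=\Qb_B$.
\end{theorem}

For comparison, PT assume irreducibility and the following: (C1) $\Qb_A$ exists and $\Qb_A(0)=0$; (C2) $\rho(s,x)$ is nonincreasing in $s$; (C3) $\rho(ts,tx)$ is nondecreasing in $t$; and, for $x\le A$, (C4) $\rho(s,x)/\rho(s,A)$ is nonincreasing in $s$ and (C5) $\rho(ts,tx)/\rho(ts,tA)$ is nondecreasing in $t$. Conditions (C2) and (C3) imply (H1), because $\rho(s,x)\le\rho(s/t,x)\le\rho(s,tx)\to\rho(s,x)$ as $t\downarrow1$. The left inequality in \eqref{lip} is thus their conclusion about the mean under weaker conditions. It is the elementary part of Theorem~1, resting on the familiar monotonicity of a decay rate in the domain.

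The upper bound in \eqref{lip} and the first bound in \eqref{ord} are equalities when the $M_n$ are iid. Stochastic monotonicity cannot be omitted from (iii). To see this, let a chain on $\{1,2,3\}$ have transition vector $(1/8,3/8,1/2)$ from states $1$ and $2$, and $(1,0,0)$ from state $3$. Then $\Qb_2(1)=1/4<5/12=\Qb_3(1)$.

We turn to examples, leaving all proofs to the end. Let $M_0$ be nonrandom and
\[
M_{n+1}=\varphi(M_n)\Lambda_{n+1},
\]
where the $\Lambda_i$ are iid and positive, with distribution function $F$ and essential infimum $\ell$. Then $\rho(s,x)=F(x/\varphi(s))$. Take $A_0=\inf\{t>0:t/\varphi(t)>\ell\}$, and assume:
\begin{description}
\item[(R1)] $\varphi$ is continuous, positive and nondecreasing, and $t/\varphi(t)$ is nondecreasing and tends to $0$ as $t\downarrow0$.
\item[(R2)] $F$ is continuous, $A_0<\infty$, and either $\varphi(0+)>0$ or $\Eb\Lambda_1^{-\theta}<\infty$ for some $\theta>0$.
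\end{description}

\begin{corollary}
Under {\rm(R1)} and {\rm(R2)}, conditions {\rm(H1)} and {\rm(H2)} hold and every level is regular. For each $A>A_0$, the limit $\Qb_A$ is the same for all starting points $M_0\le A$, and it is stochastically nondecreasing in $A$. The map $A\mapsto\Eb T_A^{\Qb_A}\in(1,\infty]$ is nondecreasing and continuous, and tends to $1$ as $A\downarrow A_0$. Moreover:

{\rm(a)} if the support of $F$ is an interval, this map is strictly increasing where it is finite;

{\rm(b)} if $M_n$ has a limit law that does not depend on $M_0$, it takes every value in $(1,\infty)$.
\end{corollary}

The three families considered by PT satisfy (R1).

\medskip\noindent
(I) \emph{Exponentially weighted moving averages}, after exponentiation: $\varphi(t)=t^\alpha$ on $(0,\infty)$, with $0\le\alpha<1$. The Corollary applies to continuous innovations $\log\Lambda_i$ whose left tail is exponentially bounded.

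\medskip\noindent
(II) \emph{The Shiryaev--Roberts statistic}: $\varphi(t)=t+a$, with $a>0$. Any continuous $F$ with $\ell<1$ is allowed. If $\Lambda_1$ is a likelihood ratio under the pre-change law, then $\Eb\log\Lambda_1<0$ and $M_n$ converges in law to $a\sum_{n\ge1}\Lambda_1\cdots\Lambda_n$. So for a positive, continuous likelihood ratio supported by an interval, each mean time to false alarm in $(1,\infty)$ is attained at exactly one threshold of Pollak's procedure.

\medskip\noindent
(III) \emph{The Cusum statistic}: $\varphi(t)=\max(1,t)$. Again any continuous $F$ with $\ell<1$ is allowed.

\medskip
To verify (C4) and (C5), PT require that $F(tx)/F(tA)$ be nondecreasing in $t$ for $x\le A$. This is their condition (D2), and it says that $F(e^z)$ is log-concave in $z$. The Corollary does not need it. For instance, when one monitors a normal sample for a decrease in variance, $\log\Lambda_1=c_1-c_2\chi^2_1$ with $c_2>0$. The $\chi^2_1$ law has a strictly decreasing hazard rate, so (D2) fails, yet (II) and (III) apply.

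Condition (D2) is relevant to \eqref{PT}: for constant $\varphi$, inequality \eqref{PT} is a restatement of it. Call $F$ \emph{admissible} if it is continuous, satisfies (D2), and has $A_0<\infty$. A log-concave distribution function has an exponentially bounded left tail, so an admissible $F$ satisfies (R2). For distribution functions, or random variables having them, write $G\preceq H$ if
\[
G(x)H(x')\ge G(x')H(x)\quad\text{for all }x<x'.
\]
This is the reversed hazard rate order. Letting $x'\to\infty$ shows that it implies $G\ge H$.

\begin{theorem}
{\rm(i)} Let $\varphi$ satisfy {\rm(R1)}. The relation
\begin{equation}\label{rh}
\Qb_{yA}(y\,\cdot)\preceq\Qb_A
\end{equation}
holds for all admissible $F$, all $A>A_0$ and all $y\ge1$ if and only if $g(x)=\log\varphi(e^x)$ is convex.

{\rm(ii)} Let $\varphi(t)=\min\{\max(t,1),20\}$, and let $\Lambda_1$ be uniform on $(0,20)$. Then {\rm(C1)--(C5)} hold and $F$ is admissible, but \eqref{PT} fails:
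\[
\Qb_{320}(20)<0.076<0.077<\Qb_{160}(10).
\]
\end{theorem}

In (I)--(III), $g(x)$ equals $\alpha x$, $\log(a+e^x)$ and $x^+$. All three are convex, so for admissible $F$ inequality \eqref{PT} holds there in the stronger form \eqref{rh}. We do not characterize the $\varphi$ for which \eqref{PT} alone holds.

The step that fails in PT is the identification of $\Qb_A$ with the stationary law of the kernel $\rho(s,x)/\rho(s,A)$. That law solves $\nu(x)=\int\{\rho(s,x)/\rho(s,A)\}\,d\nu(s)$, whereas $\Qb_A$ solves $\nu(x)=\int\rho(s,x)\,d\nu(s)/\int\rho(s,A)\,d\nu(s)$. Our proof of Theorem~1 does not use \eqref{PT}.

\medskip
The proofs begin with a pathwise form of the duality, as in Asmussen and Sigman (1996). For $0<v<1$ let
\[
f_v(s)=\min\{x\in\Mc:\rho(s,x)\ge v\},\qquad \psi_v(x)=\sup\{s\in\Mc:\rho(s,x)\ge v\},
\]
with $\sup\emptyset=-\infty$ and $\psi_v(\pm\infty)=\pm\infty$. By (H1), both maps are nondecreasing, and $f_v(s)\le x$ if and only if $s\le\psi_v(x)$. Let $V_1,V_2,\dots$ be iid uniform on $(0,1)$ and independent of $M_0$, and put $Y_k=\psi_{V_k}(Y_{k-1})$. For a fixed horizon $n$, realize the original process as $M_j=f_{V_{n-j+1}}(M_{j-1})$, $1\le j\le n$. Then
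\begin{equation}\label{dual}
\text{the events }\{M_{n-k}\le Y_k\},\quad k=0,\dots,n,\quad\text{all coincide,}
\end{equation}
and $(M_0,\dots,M_{n-k})$ is independent of $(Y_0,\dots,Y_k)$. In particular,
\begin{equation}\label{dual2}
\Pb_s(M_n\le x)=\Pb^x(Y_n\ge s),\qquad \int\rho(s,x)\,d\nu(s)=\Eb^x\nu(Y_1)
\end{equation}
for every distribution function $\nu$ on $\Mc$, where $\nu(-\infty)=0$ and $\nu(\infty)=1$.

Fix a level $A$. Write $\sigma=\sigma_A$, $\lambda=\lambda_A$ and, for $x\le A$,
\[
u_n=\Pb(T_A>n),\qquad p_n(x)=\Pb^x(\sigma=n),\qquad r_n(x)=\Pb^x(\sigma>n,\ M_0\le Y_n).
\]

\begin{lemma}
For $x\le A$ and $n\ge0$,
\begin{equation}\label{ren}
\Pb(M_n\le x,\ T_A>n)=\sum_{k=1}^np_k(x)u_{n-k}+r_n(x).
\end{equation}
Furthermore, $\sum_kp_k(x)\lambda^{-k}\le1$.
\end{lemma}

\begin{proof}
Let $D=\{M_n\le x,\,T_A>n\}$, and suppose $\sigma=k\le n$. If $T_A>n-k$, then $M_{n-k}\le A\le Y_k$. By \eqref{dual}, $M_{n-j}\le Y_j\le A$ for $0\le j<k$, so $D$ occurs. Conversely, $D$ implies $T_A>n-k$. Independence now gives the term $p_k(x)u_{n-k}$. If $\sigma>n$, then $Y_0,\dots,Y_n\le A$, and by \eqref{dual} $D$ occurs exactly when $M_0\le Y_n$. This proves \eqref{ren}.

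Consequently $\sum_{k\le n}p_k(x)u_{n-k}\le u_n$. Multiply by $z^n$, where $0<z<1/\lambda$, and sum over $n$. Since $0<\sum u_nz^n<\infty$, we get $\sum p_k(x)z^k\le1$. Let $z\uparrow1/\lambda$.
\end{proof}

\begin{lemma}
If $A$ is regular, then $\sup_{x\le A}\sum_n\{p_n(x)+r_n(x)\}z^n<\infty$ for some $z>1/\lambda$.
\end{lemma}

\begin{proof}
Choose $c>A_0$ so that $b_k=\Pb(T_c>k-1)+\Pb_c(T_c>k-1)$ satisfies $\limsup b_k^{1/k}<\lambda$. Necessarily $c<A$. Let $\tau=\min\{k\ge1:Y_k\ge c\}$. Applying \eqref{dual} with horizon $k$, first with $M_0=c$ and then with the given initial law, shows that for every $x$ and $k\ge1$,
\[
\Pb^x(\tau=k)\le\Pb_c(T_c>k-1),\qquad \Pb^x(\tau>k,\ M_0\le Y_k)\le\Pb(T_c>k-1).
\]
Put $t_0(x)=1$ and $t_n(x)=\Pb^x(\sigma>n,\,Y_n\ge c)$ for $n\ge1$. Decompose according to the last $j\le n$ such that $j<\sigma$ and either $j=0$ or $Y_j\ge c$. This gives
\[
p_n(x)+r_n(x)\le t_n(x)+\sum_{j=0}^{n-1}t_j(x)b_{n-j}.
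\]
It therefore suffices to bound $\sum t_n(x)z^n$ uniformly in $x$ for some $z>1/\lambda$.

By (H2) and \eqref{dual2}, $\delta=\Pb^c(Y_m\ge A)>0$ for some $m\ge1$. The dual is monotone in its starting point, so $\delta t_n(x)\le p_{n+1}(x)+\dots+p_{n+m}(x)$ for $n\ge1$. Since $\lambda\le1$, Lemma~1 yields
\[
1\le\omega(x):=\sum_{n\ge0}t_n(x)\lambda^{-n}\le C:=1+m/\delta .
\]
On bounded measurable functions on $\Mc\cap[0,A]$ define $K_zf(x)=\Eb^x[z^\tau f(Y_\tau);\,\tau<\sigma]$. By the strong Markov property, $\sum_{j\ge0}K_z^j1=\sum_{n\ge0}t_nz^n$. Hence
\[
K_{1/\lambda}\,\omega=\omega-1\le(1-1/C)\,\omega .
\]
In the operator norm, $\|K_z-K_{1/\lambda}\|\le\sum_k(z^k-\lambda^{-k})b_k\to0$ as $z\downarrow1/\lambda$. So $K_z\omega\le\beta\omega$ for some $z>1/\lambda$ and $\beta<1$, and then $\sum_jK_z^j1\le C/(1-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
\emph{Quasistationarity.} Suppose that $\Qb_A$ exists, and let $\nu_n(x)=\Pb(M_n\le x\mid T_A>n)$. By \eqref{dual2},
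\begin{equation}\label{step}
u_{n+1}\nu_{n+1}(x)=u_n\,\Eb^x\nu_n(Y_1),\qquad x\le A .
\end{equation}
Take $x=A$. By bounded convergence $u_{n+1}/u_n$ has a limit, which must be $\lambda_A$. Passing to the limit in \eqref{step} gives
\begin{equation}\label{qsd}
\lambda_A\Qb_A(x)=\Eb^x\Qb_A(Y_1)=\int\rho(s,x)\,d\Qb_A(s),\qquad x\le A .
\end{equation}
Thus $\Pb(T_A^{\Qb_A}>n)=\lambda_A^n$, and the middle term of \eqref{lip} equals $\lambda_B-\lambda_A\ge0$. Dividing \eqref{ren} by $u_n$ and using Fatou's lemma, we also obtain
\begin{equation}\label{fatou}
\Qb_A(x)\ge\sum_kp_k(x)\lambda_A^{-k},\qquad x\le A .
\end{equation}

\emph{Part} (ii). Let $\hat u$, $\hat p$, $\hat r$ be the generating functions of $u_n$, $p_n(A)$, $r_n(A)$. By \eqref{ren}, $\hat u=\hat r\sum_{j\ge0}\hat p^{\,j}$ as series with nonnegative coefficients. By Lemma~2, $\hat p$ and $\hat r$ have radius of convergence greater than $1/\lambda$. If $\hat p(1/\lambda)<1$, the same would be true of $\hat u$, contradicting the definition of $\lambda$. With Lemma~1 this gives $\hat p(1/\lambda)=1$.

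Since $p_1(A)=\rho(A,A)>0$, the point $1/\lambda$ is the only zero of $1-\hat p$ in $|z|\le1/\lambda$, and it is simple. Also $\hat r(1/\lambda)\ge\Pb(M_0\le A)>0$. So $\hat u=\hat r/(1-\hat p)$ extends to a larger disc with a single simple pole, and $\lambda^{-n}u_n$ converges geometrically fast to a constant $L>0$.

Now multiply \eqref{ren} by $\lambda^{-n}$. By Lemma~2, $p_k(x)\lambda^{-k}$ and $r_k(x)\lambda^{-k}$ decay geometrically, uniformly in $x$. The product therefore converges to $L\sum_kp_k(x)\lambda^{-k}$, geometrically fast and uniformly in $x$. A uniform limit of distribution functions on $\Mc$ is again one, and (ii) follows.

\emph{Parts} (i) \emph{and} (iii). Let $B$ be regular. Apply \eqref{rep} at level $B$ and the strong Markov property at $\sigma_A\le\sigma_B$. Since $\Qb_B=1$ on $[B,\infty]$,
\begin{equation}\label{key}
\Qb_B(x)=\Eb^x\big[\lambda_B^{-\sigma_A}\Qb_B(Y_{\sigma_A});\,\sigma_A<\infty\big],\qquad x\le A .
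\end{equation}
As $\sigma_A\ge1$ and $\lambda_A\le\lambda_B$, it follows that
\begin{equation}\label{key2}
\lambda_B\Qb_B(x)\le\lambda_A\sum_kp_k(x)\lambda_A^{-k}.
\end{equation}
Together with \eqref{fatou}, this proves \eqref{ord}. By Lemma~1 it also gives $\lambda_B\Qb_B(A)\le\lambda_A$, whence
\begin{equation}\label{gap}
\lambda_B-\lambda_A\le\lambda_B\{1-\Qb_B(A)\}=\int\{\rho(s,B)-\rho(s,A)\}\,d\Qb_B(s).
\end{equation}
If $B$ is not regular, then $\lambda_A=\lambda_B=\lambda_*$. So \eqref{lip} holds in both cases.

For the second alternative in (iii), let $u_n$ and $\nu_n$ refer to level $A$ with $M_0\sim\Qb_B$. By \eqref{qsd} at level $B$,
\[
u_{n+1}\le\Pb(M_1,\dots,M_{n+1}\le A)=\lambda_Bu_n .
\]
Clearly $\nu_0\ge\Qb_B$. If $\nu_n\ge\Qb_B$, then \eqref{step} gives $\nu_{n+1}(x)\ge\lambda_B^{-1}\Eb^x\Qb_B(Y_1)=\Qb_B(x)$ for $x\le A$, while $\nu_{n+1}(x)=1$ for $x>A$. In the limit $\Qb_A\ge\Qb_B$, and inserting this in \eqref{qsd} gives \eqref{ord}.

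\emph{Part} (iv). If $\Qb_B(A)=1$, then $\lambda_A=\lambda_B$ by \eqref{gap}. Hence $A$ is regular, and \eqref{key} and \eqref{rep} show that $\Qb_B=\Qb_A$.

It remains to show that $\lambda_A=\lambda_B$ forces $\Qb_B(A)=1$. In that case every $x\in[A,B)$ is a regular level with $\lambda_x=\lambda_B$, so $\Eb^x[\lambda_B^{-\sigma_x};\sigma_x<\infty]=1$. Use \eqref{key} with $x$ in place of $A$. Since $\Qb_B(Y_{\sigma_x})\ge\Qb_B(x)$, we get
\[
\Qb_B(Y_{\sigma_x})=\Qb_B(x)\quad\Pb^x\text{-a.s.\ on }\{\sigma_x<\infty\}.
\]
Start the dual at $A$. By the strong Markov property, $\Qb_B(Y_n)=\Qb_B(A)$ at each weak record time of $Y$, up to and including its first entrance into $[B,\infty]$. This entrance has positive probability by (H2) and \eqref{dual2}. Therefore $\Qb_B(A)=1$.
\end{proof}

\begin{proof}[Proof of the Corollary]
Condition (H1) is immediate. For $c>A_0$ choose $\ell'$ with $\ell<\ell'<c/\varphi(c)$. By (R1), $\ell'\varphi(t)\le\beta\max(t,c)$, where $\beta=\ell'\varphi(c)/c<1$. A long enough run of values $\Lambda_i\le\ell'$ thus brings the process below $c$, which gives (H2).

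On $\{T_c>n\}$,
\[
\prod_{k=1}^n\Lambda_k=\frac{\varphi(M_n)}{\varphi(M_0)}\prod_{k=1}^n\frac{M_k}{\varphi(M_k)}\le\frac{\varphi(c)}{\varphi(M_0)}\Big(\frac c{\varphi(c)}\Big)^n .
\]
By Markov's inequality, for every $s$ and $\theta>0$,
\[
\limsup_n\Pb_s(T_c>n)^{1/n}\le\{c/\varphi(c)\}^\theta\,\Eb\Lambda_1^{-\theta}.
\]
As $c\downarrow A_0$ we have $c/\varphi(c)\to\ell$. If $\ell>0$, the bound tends to $\Eb(\ell/\Lambda_1)^\theta$, which vanishes as $\theta\to\infty$ because $F$ is continuous. If $\ell=0$ and $\Eb\Lambda_1^{-\theta}<\infty$, the bound tends to $0$. If $\ell=0$ and $\varphi(0+)>0$, then $A_0=0$ and we use $\Pb_s(T_c>n)\le F(c/\varphi(0+))^n$ instead. So $\lambda_*=0$, every level is regular, and the survival rate tends to $0$ as the threshold decreases to $A_0$.

Formula \eqref{rep} at $x=A$ determines $\lambda_A$, so neither $\lambda_A$ nor $\Qb_A$ depends on $M_0\le A$. Monotonicity follows from Theorem~1. Continuity follows from \eqref{lip} and the uniform continuity of $F(e^z)$.

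For (a), suppose that $A<B$ and $\lambda_A=\lambda_B<1$. Then $\Qb_B(A)=1$, and the integral in \eqref{gap} vanishes. Also $\int\rho(s,B)\,d\Qb_B(s)<1$. Hence some $s\le A$ has $0<\rho(s,A)=\rho(s,B)<1$, which is impossible when the support of $F$ is an interval.

For (b), let $x\le A$ be a continuity point of the limit law $\pi$. By \eqref{rep} and \eqref{dual2},
\[
\Qb_A(x)\ge\Pb^x(\sigma_A<\infty)\ge\Pb_A(M_n\le x)\to\pi(x).
\]
Thus $\lambda_A\ge\rho(x,A)\pi(x)$ by \eqref{qsd}. Letting $A\to\infty$ and then $x\to\infty$ shows that $\lambda_A\to1$. Continuity gives (b).
\end{proof}

For Theorem~2 we work with distribution functions on $\mathbb R$. Directly from its definition, $\preceq$ is transitive and is preserved by pointwise limits, by applying a common continuous nondecreasing map to both variables, and by conditioning both on $(-\infty,a]$. Also, $H$ is log-concave if and only if $H\preceq H(\cdot-t)$ for all $t>0$.

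Under (R1), both $g$ and $\kappa(x)=x-g(x)$ are continuous and nondecreasing, and $\kappa(-\infty)=-\infty$. Put $\gamma(u)=\sup\{x:g(x)\le u\}\in[-\infty,\infty]$. This function is right-continuous, and $g(x)\le u$ if and only if $x\le\gamma(u)$. Part (a) of the next lemma is classical (see Shaked and Shanthikumar, 2007, Section 1.B), and its proof is included for completeness.

\begin{lemma}
{\rm(a)} Let $\Phi$ be a log-concave distribution function. If $G\preceq H$, then $G*\Phi\preceq H*\Phi$. If $H$ is log-concave, so is $H*\Phi$.

{\rm(b)} Assume {\rm(R1)}, let $g$ be convex, and let $X$ have a log-concave distribution function $H$. Then so does $g(X)$, and $g(X+h)-h\preceq g(X)$ for $h\ge0$.
\end{lemma}

\begin{proof}
(a) Fix $x<x'$ and let $\beta(u)=\Phi(x'-u)$. By log-concavity, $\Phi(x-u)=\eta(u)\beta(u)$ with $\eta$ nonincreasing and $0\le\eta\le1$. We need
\[
\int\eta\beta\,dG\int\beta\,dH\ge\int\beta\,dG\int\eta\beta\,dH .
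\]
Both $\eta$ and $\beta$ are mixtures of indicators of lower half-lines, and open half-lines are limits of closed ones. For $\eta=1_{(-\infty,v]}$ the inequality becomes
\[
\int_{u\le v}\beta\,dG\int_{u>v}\beta\,dH\ge\int_{u>v}\beta\,dG\int_{u\le v}\beta\,dH .
\]
By bilinearity it suffices to show $G(s)\{H(t)-H(v)\}\ge\{G(t)-G(v)\}H(s)$ for $s\le v\le t$. This is trivial if $H(s)=0$. Otherwise it follows from $G(s)/G(v)\ge H(s)/H(v)$ and $H(t)/H(v)\ge G(t)/G(v)$. For the second claim, apply the first to $H$ and its translates.

(b) The case of constant $g$ is trivial. Otherwise $\gamma<\infty$, and $\gamma$ is concave where it is finite. Hence $H\circ\gamma$, the distribution function of $g(X)$, is log-concave. For $u_1<u_2$ put $x_i=\gamma(u_i)$ and $y_i=\gamma(u_i+h)-h$. We need $H(y_1)H(x_2)\ge H(y_2)H(x_1)$, and may assume $H(x_1)>0$. Since $\kappa$ is nondecreasing, $y_1\ge x_1$. Since $\gamma$ is concave, $0\le y_2-y_1\le x_2-x_1$. As $\log H$ is concave and nondecreasing, its increment over $[y_1,y_2]$ is at most its increment over $[x_1,x_2]$.
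\end{proof}

\begin{proof}[Proof of Theorem 2]
Write $a=\log A$, $h=\log y$, $a'=a+h$ and $H_b(x)=\Qb_{e^b}(e^x)$. Then \eqref{rh} reads $H_{a'}(\cdot+h)\preceq H_a$. Let $Z$ denote an independent copy of $\log\Lambda_1$.

\emph{Sufficiency in} (i). Let $X_n$ have the law of $\log M_n$ given $T_A>n$, with $M_0=A$. Let $X_n'$ have the law of $\log M_n-h$ given $T_{yA}>n$, with $M_0=yA$. Then $X_0=X_0'=a$. The laws of $X_{n+1}$ and $X'_{n+1}$ are those of
\[
g(X_n)+Z\qquad\text{and}\qquad g(X_n'+h)-h+Z,
\]
each conditioned on $(-\infty,a]$. By Lemma~3 and induction, every $X_n$ has a log-concave distribution function. If $X_n'\preceq X_n$, then
\[
g(X_n'+h)-h\preceq g(X_n+h)-h\preceq g(X_n),
\]
and Lemma~3(a) gives $X'_{n+1}\preceq X_{n+1}$. The Corollary lets us pass to the limit, which proves \eqref{rh}.

\emph{Necessity in} (i). We may assume that $g$ is not constant. Fix $a\in\mathbb R$, $h>0$ and $\inf g<u<u'$. Choose $z_0$ so small that
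\[
g(a')+z_0<\min\{a,\gamma(u)\},\qquad z_0+u'\le a .
\]
Choose $x_0<a$ with $\kappa(x_0)\le z_0-1$, and put $z_1=a'-g(x_0)$. For $\theta\ge1$ give $Z$ the distribution function
\[
\chi(\theta(z-z_0))\,\min\{1,e^{\theta(z-z_1)}\},\qquad \chi(t)=\min\{1,(1+t)^+\}.
\]
It is continuous and log-concave, and $e^a>A_0$ because $\kappa(a)>z_0$. Since $Z\ge z_0-1$, the process $\log M_n$ cannot leave $[x_0,\infty)$. So for $b\in\{a,a'\}$ the law $H_b$ lives on $[x_0,b]$, and \eqref{qsd} gives, for $x\le b$,
\[
H_b(x)=e^{\theta(x-b)}\frac{W_b(x)}{W_b(b)},\qquad
W_b(x)=\int\chi\big(\theta(x-g(s)-z_0)\big)e^{-\theta g(s)}\,dH_b(s).
\]
The function $W_b$ is nondecreasing, and is constant on $J_b=[g(b)+z_0,b]$. Hence $H_b(x)\le e^{\theta(x-b)}$, with equality on $J_b$.

Put $N_b(t)=\int_{s\le t}e^{-\theta g(s)}\,dH_b(s)$. For $t\in J_b$,
\[
e^{\theta(\kappa(t)-b)}\le N_b(t)\le e\,\{\theta(b-x_0)+1\}\,e^{\theta(\kappa(t)-b)} .
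\]
The lower bound is $e^{-\theta g(t)}H_b(t)$. For the upper bound, cover $[x_0,t]$ by the intervals $(t_j-1/\theta,t_j]$, where $t_j=t-j/\theta$. As $g$ is $1$-Lipschitz, each contributes at most $e^{1-\theta g(t_j)}H_b(t_j)\le e^{1+\theta(\kappa(t)-b)}$.

For $v\ge u$ we have $N_b(\gamma(v)\wedge b)\le W_b(z_0+v)\le N_b(\gamma(v+1/\theta)\wedge b)$, and both arguments of $N_b$ lie in $J_b$. Therefore
\[
\lim_{\theta\to\infty}\theta^{-1}\log W_b(z_0+v)=\kappa(\gamma(v)\wedge b)-b .
\]
Apply $H_{a'}(\cdot+h)\preceq H_a$ at the points $z_0+u<z_0+u'$. The exponential factors and the constants $W_b(b)$ cancel, and letting $\theta\to\infty$ leaves
\begin{equation}\label{four}
\kappa(\gamma(u+h)\wedge a')+\kappa(\gamma(u')\wedge a)\ge\kappa(\gamma(u'+h)\wedge a')+\kappa(\gamma(u)\wedge a).
\end{equation}

Suppose that $S=\sup g<\infty$. Take $h$ small, $u=S-2h$ and $u'=S-h/2$, and let $a\to\infty$. The left side of \eqref{four} stays bounded. The right side tends to infinity, because $\gamma(u'+h)=\infty$ and $\kappa(a')\ge a'-S$. This is a contradiction.

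So $\gamma$ is finite on $(\inf g,\infty)$, and $\kappa(\gamma(v))=\gamma(v)-v$ there. For large $a$, \eqref{four} becomes
\[
\gamma(u+h)-\gamma(u)\ge\gamma(u'+h)-\gamma(u').
\]
Thus $\gamma$ is midpoint concave on $(\inf g,\infty)$ and, being monotone, concave. The epigraph of $g$ is the closure of the convex set $\{(x,v):v>\inf g,\ x\le\gamma(v)\}$, so $g$ is convex.

\emph{Part} (ii). Here (R1) holds, $A_0=0$, and $F(e^z)=\min(e^z/20,1)$ is log-concave. The process is irreducible with respect to Lebesgue measure on $(0,400)$. Conditions (C2)--(C5) follow from (R1) and (D2). The Corollary, with $M_0=0$, and \eqref{qsd} give (C1).

Let $A=20m$ with $1<m<20$, and put $\mu=20\lambda_A$. By \eqref{qsd}, $\Qb_A$ has the density
\[
q(x)=\frac1\mu\int\frac{1\{20\varphi(s)>x\}}{\varphi(s)}\,d\Qb_A(s),\qquad 0<x<A .
\]
It equals a constant $q_0$ on $(0,20)$. For $20\le x<A$,
\[
q(x)=q_0-\frac{q_0}\mu\int_0^{x/20}\frac{ds}{\varphi(s)}=q_0\Big\{1-\frac{1+\log(x/20)}\mu\Big\}.
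\]
Integration gives $1=q_0A(1-w_m)$, where $w_m=(\log m)/\mu$. Next, $\mu\ge20\rho(A,A)=m$. Since $q\le q_0$, we also have
\[
\mu=\frac1{q_0}\int_0^A\frac{q(s)}{\varphi(s)}\,ds\le\int_0^A\frac{ds}{\varphi(s)}=m+\log20 .
\]
Therefore $w_8\ge(\log8)/(8+\log20)>0.189$ and $w_{16}\le(\log16)/16<0.174$. It follows that
\[
\Qb_{320}(20)=\frac1{16(1-w_{16})}<0.076,\qquad \Qb_{160}(10)=\frac1{16(1-w_8)}>0.077 .\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Asmussen, S. and Sigman, K. (1996). Monotone stochastic recursions and their duals. \emph{Probab. Engrg. Inform. Sci.} \textbf{10} 1--20.

Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021). Persistence exponents in Markov chains. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{57} 1411--1441.

Champagnat, N. and Villemonais, D. (2023). General criteria for the study of quasi-stationarity. \emph{Electron. J. Probab.} \textbf{28}, no.\ 22, 1--84.

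Ferrari, P. A. and Rolla, L. T. (2015). Yaglom limit via Holley inequality. \emph{Braz. J. Probab. Stat.} \textbf{29} 413--426.

Hinrichs, G., Kolb, M. and Wachtel, V. (2020). Persistence of one-dimensional AR(1)-sequences. \emph{J. Theoret. Probab.} \textbf{33} 65--102.

Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} \textbf{13} 206--227.

Pollak, M. and Siegmund, D. (1986). Convergence of quasi-stationary to stationary distributions for stochastically monotone Markov processes. \emph{J. Appl. Probab.} \textbf{23} 215--220.

Pollak, M. and Tartakovsky, A. G. (2010). On the expectation of the first exit time of a nonnegative Markov process started at a quasistationary distribution. arXiv:1006.0965.

Pollak, M. and Tartakovsky, A. G. (2011). On the first exit time of a nonnegative Markov process started at a quasistationary distribution. \emph{J. Appl. Probab.} \textbf{48} 589--595.

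Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New York.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} \textbf{4} 914--924.

Vysotsky, V. and Wachtel, V. (2023). Persistence of AR(1) sequences with Rademacher innovations and linear mod 1 transforms. arXiv:2305.10038.

\endgroup
\end{document}
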